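# Optimal Guarantees for Jointly Learning to Predict and to Defer with Multiple Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deferral system consists of modules, such as a predictor and a router, that should be trained to complement one another. We determine how close a learner can come to the best such system when each module can be learned on its own. For every architecture with finite module outputs, we give a convex surrogate loss and a concave function $\Gamma$ such that minimizing the surrogate yields deferral loss at most $\Gamma(t)+\epsilon$, where $t$ is the best-in-class deferral loss. No minimizability gap appears. We then prove that no polynomial-time algorithm improves on $\Gamma$ if one-way functions exist. Unconditionally, improving on it requires exponentially more communication between the modules. For the score-based architecture with $n_e$ experts and $\Lambda$ score levels, $\Gamma(t)$ equals $\min\{(1+n_e+\dots+n_e^{\Lambda-1})\,t,\ t^{1/\Lambda}\}$ up to absolute constants. For four other architectures, the optimal approximation factors are $2$, $n_e$, $\Theta(2^{n_e})$ and $\infty$.

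## 1. Introduction

A small model can be made more reliable by passing some inputs to larger models or to human experts. Its own capacity is then best spent on the inputs that it keeps. This is the main reason to learn the prediction and deferral functions together.

Learning to defer grew out of learning with rejection (Cortes et al., 2016; Madras et al., 2018). Bayes-consistent surrogate losses were given for one expert by Mozannar and Sontag (2020) and for several by Verma et al. (2023). Mao, Mohri and Zhong (2024a) derived a general family of multiple-expert surrogates $\mathsf L$ from multi-class losses, with $\mathcal H$-consistency bounds of the form
$$\mathcal E_{\rm def}(h)-\mathcal E^*_{\rm def}(\mathcal H)+\mathcal M_{\rm def}(\mathcal H)\le f\big(\mathcal E_{\mathsf L}(h)-\mathcal E^*_{\mathsf L}(\mathcal H)+\mathcal M_{\mathsf L}(\mathcal H)\big).$$
The minimizability gap $\mathcal M_{\mathsf L}(\mathcal H)$ is the amount by which the best single hypothesis falls short of minimizing the surrogate separately at each input. It is typically positive when capacity is limited, which is when joint training matters.

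Realizable consistency (Mozannar et al., 2023; Mao et al., 2024b, 2025) avoids this term, but assumes a system of zero loss and uses non-convex objectives. This leaves a basic question. If each component can be learned, what guarantee relative to the best jointly chosen system can be achieved efficiently?

**Our contributions.** We answer this question for every architecture with finite module outputs.

- We define a convex surrogate loss and a function $\Gamma$ (Section 3). The surrogate can be minimized by training one module at a time, and it admits a bound in terms of $\Gamma$ and the best-in-class deferral loss alone (Section 4).
- Our main result is that this bound is optimal among all polynomial-time algorithms, whether or not they use a surrogate, provided that one-way functions exist. We also prove a matching unconditional lower bound (Section 5).
- We evaluate the guarantee for five architectures (Section 6). For score-based systems, the optimal factor is linear in the number of score levels with one expert and exponential with two.
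- We give a learning bound in terms of the complexities of the separate modules (Section 7).

Appendix A discusses related work and the origin of our techniques.

## 2. Preliminaries

There are $n\ge2$ labels and $n_e\ge1$ experts. An action $a\in[n+n_e]$ predicts the label $a$ if $a\le n$, and defers to expert $j$ if $a=n+j$. The *outcome* of an example is $z=(y,c)\in\mathcal Z=[n]\times[0,1]^{n_e}$, where $y$ is its label and $c_j$ is the cost of expert $j$. The deferral loss is
$$\ell(a,z)=1_{a\ne y}\ \text{ for } a\le n,\qquad \ell(n+j,z)=c_j .$$
Outcomes are observed in training. At test time, a decision rule sees only the input $x\in\mathcal X$. For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Z$ and a possibly randomized rule $g$, let $\mathcal E_{\rm def}(g)=\mathbb E[\ell(g(x),z)]$.

**Architectures.** An *architecture* is a map $\Phi:S_1\times\dots\times S_k\to[n+n_e]$, where the sets $S_i$ are finite. We write $d=\sum_i|S_i|$. Module $i$ is chosen from a set $\mathcal H_i$ of measurable functions $\mathcal X\to S_i$. With $\mathcal H=\prod_i\mathcal H_i$, the best-in-class loss is
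$$\mathcal E^*_{\rm def}(\mathcal H)=\inf_{h\in\mathcal H}\mathcal E_{\rm def}(\Phi\circ h).$$

The *score-based architecture* has one module for the prediction scores and one for the deferral scores, as in the experiments of Mao et al. (2024a). With $\Lambda$ score levels, $S_1=[\Lambda]^n$ and $S_2=[\Lambda]^{n_e}$. The map $\Phi$ selects the largest score, with ties going to the smallest index.

**Module learners.** A *$\xi$-learner* for $\mathcal H_i$ under $\mathcal D$ receives a cost function $W:\mathcal X\times\mathcal Z\times S_i\to[0,1]$. It returns an $h_i\in\mathcal H_i$ that minimizes $\mathbb E[W(x,z,h_i(x))]$ to within $\xi$. This is cost-sensitive classification with a single hypothesis set.

**Ensembles.** Let $\mathcal P=\prod_i\Delta(S_i)\subset\mathbb R^d$, where $\Delta(S_i)$ is the set of distributions on $S_i$. We identify $s\in\prod_iS_i$ with its tuple of point masses in $\mathcal P$. An *ensemble* is a finite average $u:\mathcal X\to\mathcal P$ of members of $\mathcal H$, and $\overline{\mathcal H}$ is the set of ensembles. A *decoder* maps each $\mu\in\mathcal P$ to a distribution over actions.

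## 3. General surrogate losses

For $\mu\in\mathcal P$, let $\Pi(\mu)$ be the set of joint distributions with marginals $\mu_1,\dots,\mu_k$. Our surrogate is the deferral loss under the most favorable coupling of the modules:
$$\mathsf L(\mu,z)=\min_{\pi\in\Pi(\mu)}\ \mathbb E_{s\sim\pi}\big[\ell(\Phi(s),z)\big].\tag{1}$$
It is convex in $\mu$ and equals the deferral loss at point masses. Writing $\mathcal E_{\mathsf L}(u)=\mathbb E[\mathsf L(u(x),z)]$, we therefore have
$$\mathcal E^*_{\mathsf L}(\overline{\mathcal H}):=\inf_{u\in\overline{\mathcal H}}\mathcal E_{\mathsf L}(u)\le\mathcal E^*_{\rm def}(\mathcal H).\tag{2}$$

For a finitely supported distribution $p$ on $\mathcal Z$, let
$$\mathsf L(\mu,p)=\mathbb E_{z\sim p}[\mathsf L(\mu,z)],\qquad B(p)=\min_a\mathbb E_{z\sim p}[\ell(a,z)].$$
For $t\ge0$, define
$$\Gamma(t)=\sup\Big\{\sum_\tau w_\tau B(p_\tau)\ :\ \sum_\tau w_\tau\mathsf L(\mu_\tau,p_\tau)\le t\Big\}.\tag{3}$$
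The supremum is over finite families $(\mu_\tau,p_\tau)$ and probability vectors $w$. The function $\Gamma$ depends only on the architecture. It is continuous, concave and non-decreasing (Lemma 9).

To interpret $\Gamma$, call a finitely supported law of $(s,z)$ *blind* if each $s_i$, taken alone, is independent of $z$. A blind law with marginals $\mu$ and $p$ is a choice of one coupling in $\Pi(\mu)$ for each $z$. Thus $\mathsf L(\mu,p)$ is the least loss of a system in which no single module carries information about the outcome, while $B(p)$ is the least loss achievable with no information at all. The function $\Gamma$ is the least concave non-decreasing function that bounds the second quantity in terms of the first.

## 4. Bounds without minimizability gaps

**Theorem 1.** *For every $t>0$ there is a decoder $\psi_t$ such that, for every distribution and every ensemble $u$,*
$$\mathcal E_{\mathsf L}(u)\le t\quad\Longrightarrow\quad\mathcal E_{\rm def}(\psi_t\circ u)\le\Gamma(t).$$
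*In particular, if $\epsilon>0$ and $\mathcal E_{\mathsf L}(u)\le t:=\mathcal E^*_{\mathsf L}(\overline{\mathcal H})+\epsilon$, then*
$$\mathcal E_{\rm def}(\psi_t\circ u)\le\Gamma\big(\mathcal E^*_{\rm def}(\mathcal H)+\epsilon\big).$$

The surrogate can be minimized with the module learners alone. Each example carries a vector $\phi=(\phi_1,\dots,\phi_k)\in\mathbb R^d$ that puts a price on every output of every module. This vector is kept in the polytope
$$\mathcal V_z=\Big\{\phi\in[-1,2]^d:\ \sum_i\phi_i(s_i)\le\ell(\Phi(s),z)\text{ for all }s\Big\}.$$
Start from $\phi^1(x,z)=0$ and repeat the following for $r=1,\dots,T$.

1. For each $i$, obtain $h_i^r$ from the learner for $\mathcal H_i$ with the costs $(1+\phi_i^r(x,z))/3$.
2. Let $\phi^{r+1}(x,z)$ be the Euclidean projection onto $\mathcal V_z$ of $\phi^r(x,z)+2\sqrt{d/(kT)}\;h^r(x)$.

The output is the ensemble $u=\frac1T\sum_rh^r$.

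**Theorem 2.** *With $\xi$-learners, this algorithm returns an ensemble satisfying*
$$\mathcal E_{\mathsf L}(u)\le\mathcal E^*_{\mathsf L}(\overline{\mathcal H})+3k\xi+2\sqrt{kd/T}.$$

Both theorems are proved in Appendix B.

## 5. Optimality of the bounds

We first consider polynomial-time learners that may query the label and the experts on inputs of their choice during training.

Let $\lambda$ be a size parameter, and let $\mathcal X_\lambda$ be an efficiently samplable set of strings of polynomial length. A *task* is a function $o:\mathcal X_\lambda\to\mathcal Z\cup\{\bot\}$ whose values have polynomial bit length. Its distribution is that of $(x,o(x))$, where $x$ is uniform on $\{o\ne\bot\}$. Its *density* is the fraction of inputs in that set. A learner has query access to $o$. It outputs an arbitrary randomized circuit, which has no such access.

Call a family $\mathcal H_{i,\lambda}$ *efficiently learnable* if two conditions hold.

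- Its members have descriptions of polynomial length and can be evaluated in polynomial time.
- Given queries to any $W:\mathcal X_\lambda\times S_i\to[0,1]$, a polynomial-time algorithm finds, with probability $1-2^{-\lambda}$, a member whose average cost over $\mathcal X_\lambda$ is within $4/\lambda$ of the best.

One-way functions are taken to be secure against polynomial-size circuits. The following is our main result.

**Theorem 3 (Optimality in polynomial time).** *Fix an architecture and $\epsilon\in(0,1)$.*

1. *For any efficiently learnable modules and any $\theta>0$, there is a polynomial-time learner whose expected deferral loss is at most $\Gamma(\mathcal E^*_{\rm def}(\mathcal H))+\epsilon$, for all large $\lambda$ and all tasks of density at least $\theta$.*
2. *Suppose that one-way functions exist. For every $t\in[0,1]$, there are efficiently learnable modules and a constant $\theta>0$ with the following property. For every polynomial-time learner and all large $\lambda$, there is a task of density at least $\theta$, computed by a polynomial-size circuit, on which the learner's output $g$ satisfies*
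$$\mathbb E[\mathcal E_{\rm def}(g)]\ge\Gamma(t)-\epsilon,\qquad\text{although}\qquad\mathcal E^*_{\rm def}(\mathcal H)\le t+\epsilon.$$

The proof is in Appendix C. We make each module of a good system encode a secret key, so that any cost function correlated with that module reveals enough of the key to match its performance. This makes the modules learnable. We then place the encodings along the lines of an incidence structure with no short cycles, and generate outcomes from a blind law. The result is indistinguishable from independent noise.

The second lower bound needs no complexity assumption and uses ordinary i.i.d. samples. Suppose that player $i$ holds a list of the functions in $\mathcal H_i$. All players see a training sample of size $m$, the test input and shared random bits. They have unlimited computing power and write at most $C$ bits on a common blackboard. The action is a function of this common information.

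**Theorem 4 (Unconditional optimality).** *Fix an architecture, $t\ge0$, $\epsilon>0$ and positive integers $m,N$. There is a finite input space on which every such protocol has an instance with $|\mathcal H_i|\le N$ and $\mathcal E^*_{\rm def}(\mathcal H)\le t+\epsilon$, where its expected deferral loss is at least*
$$\Gamma(t)-\epsilon-\sqrt{kC/N}.$$

This model covers alternating minimization. It also covers end-to-end training of separate networks with any surrogate, where outputs and gradients pass between the networks. For a fixed architecture and accuracy, the algorithm of Section 4 needs only $O(\log N)$ bits (Section 7). Improving on its guarantee requires $\Omega(N)$ bits.

**Proposition 5.** *We have $\Gamma(t)\le t$ for all $t\ge0$ if and only if $\Phi$ depends on at most one module.*

Thus, as soon as two modules affect the decision, learnability of the modules does not suffice to reach the best-in-class loss efficiently. For the modules of Theorem 3(2), at a $t$ with $\Gamma(t)>t+2\epsilon$, every guarantee for an efficient learner must contain a non-vanishing term, such as a minimizability gap. Theorem 4 and Proposition 5 are proved in Appendix D.

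## 6. Dependency on the number of experts

Since $\Gamma$ is the optimal guarantee, we can use it to compare architectures independently of any choice of surrogate.

**Theorem 6 (Score-based deferral).** *For the score-based architecture, let $G=1+n_e+\dots+n_e^{\Lambda-1}$. For all $n\ge2$, $n_e\ge1$, $\Lambda\ge1$ and $t\in[0,1]$,*
$$\tfrac13\min\{Gt,\ t^{1/\Lambda}\}\ \le\ \Gamma(t)\ \le\ 4\min\{Gt,\ t^{1/\Lambda}\}.$$
*If $n_e\ge2$, then also $\Gamma(2^{-\Lambda})\ge1/3$.*

With one expert, a learner can come within a factor $4\Lambda$ of the best system. With two experts, the best system may have loss about $2^{-\Lambda}$ while every efficient learner has loss about $1/3$ or more.

For other architectures, we report the optimal approximation factor $\kappa=\sup_{t>0}\Gamma(t)/t$.

**Theorem 7.** *For all $n\ge2$ and $n_e\ge1$, the optimal factors are as follows.*

| Architecture | Module outputs | Action | $\kappa$ |
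|---|---|---|---|
| Predictor and router | a label; an expert or "predict" | the router's expert if it names one, else the label | $2$ |
| Selective predictor and allocator | a label or "pass"; an expert | the label if there is one, else the expert | $n_e$ |
| Predictor and one gate per expert | a label; $n_e$ separate bits | the first expert whose bit is 1, else the label | between $2^{n_e-1}$ and $2^{n_e}$ |
| Predictor, rejector and allocator, $n_e\ge2$ | a label; a bit; an expert | the expert if the bit is 1, else the label | $\infty$, with $\Gamma(0)\ge\frac12$ |

With unrestricted modules, all four architectures represent the same decision rules. Their guarantees differ because they divide the decision differently. The proofs are in Appendix E. The lower bounds use only costs in $\{0,1\}$, so they apply when each cost is the expert's misclassification error.

## 7. Learning bounds

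With independent uniform signs $\sigma_{r,s}$, define the Rademacher complexity of a module by
$$\mathfrak R_m(\mathcal H_i)=\frac1m\,\mathbb E\sup_{h_i\in\mathcal H_i}\sum_{r=1}^m\sigma_{r,h_i(x_r)} .$$

**Theorem 8 (Learning bound).** *Run the algorithm of Section 4 on the empirical distribution of an i.i.d. sample of size $m$. Let*
$$\Delta_m=\sqrt{2d}\,\sum_{i=1}^k\mathfrak R_m(\mathcal H_i)+\sqrt{\frac{\log(2/\delta)}{2m}},$$
*and let $\hat t$ be the empirical surrogate loss of the output $u$ plus $\Delta_m$. With probability at least $1-\delta$,*
$$\mathcal E_{\rm def}(\psi_{\hat t}\circ u)\le\Gamma\Big(\mathcal E^*_{\rm def}(\mathcal H)+2\Delta_m+3k\xi+2\sqrt{kd/T}\Big).$$

The proof is in Appendix F. If $|\mathcal H_i|\le N$, Massart's lemma gives $\mathfrak R_m(\mathcal H_i)\le\sqrt{2\log N/m}$. For a fixed architecture and accuracy, $m=O(\log N)$ examples and $T=O(1)$ rounds then suffice. The players need only announce each $h_i^r$ on the sample and the test input, which takes $O(\log N)$ bits.

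## 8. Conclusion

We identified the best guarantee for joint learning to defer that follows from learnability of the components, and showed that a convex surrogate attains it. Depending on the architecture, the optimal factor is constant, polynomial or exponential in the number of experts, or infinite.

The characterization is a worst case over hypothesis sets, and particular sets may permit better guarantees. The running times treat the architecture as fixed, and the learned system is an ensemble. We do not know whether Theorem 3(2) holds for modules that are efficiently learnable from random examples alone.

## Appendix A. Related work

**Joint learning to defer.** Charusaie et al. (2022) quantify the advantage of joint over staged learning. Okati et al. (2021) use alternating minimization, which converges to a local minimum. The two-stage method of Mao et al. (2023) freezes the predictor before training the router. Mozannar et al. (2023) prove NP-hardness of proper learning for a linear predictor and rejector, and give an exact integer program. For a predictor and router with one expert, (1) is the continuous relaxation of their objective.

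Liu et al. (2026) and Montreuil et al. (2026) study how particular surrogates behave as experts are added, with guarantees relative to the Bayes rule. Kalai et al. (2012) reduce reliable classification to agnostic learning. Collina et al. (2025) observe that a product of two features defeats collaborative prediction, which is an example of a blind law. We know of no earlier characterization of the optimal guarantee for general architectures.

**Techniques.** The principle that the gap of a relaxation determines the best possible approximation comes from constraint satisfaction (Raghavendra, 2008; Yoshida, 2011). Distributions with matching marginals play this role in Chou et al. (2021). Our algorithm combines dual decomposition (Komodakis et al., 2007) with online gradient ascent (Zinkevich, 2003). Encoding a pseudorandom key so that it can be list-decoded in agnostic learning appears in Feldman (2009). Our construction without short cycles adapts the matrix-group argument of Margulis (1982). Theorem 4 uses a rectangle argument in the tradition of Babai et al. (1986).

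## Appendix B. Proofs of Theorems 1 and 2

### B.1 Properties of the surrogate

**Lemma 9.**

1. *The function $\mathsf L(\cdot,z)$ is convex, and $|\mathsf L(\mu,z)-\mathsf L(\mu',z)|\le\frac12\|\mu-\mu'\|_1$.*
2. *$\mathsf L(\mu,z)=\max_{\phi\in\mathcal V_z}\langle\phi,\mu\rangle$.*
3. *The supremum in (3) is attained, and $\Gamma$ is continuous, concave and non-decreasing on $[0,\infty)$.*

*Proof.* (1) A mixture of couplings is a coupling of the mixed marginals, which gives convexity. Given $s\sim\pi\in\Pi(\mu)$, resample each $s_i$ using a maximal coupling of $\mu_i$ and $\mu_i'$. The result has marginals $\mu'$ and differs from $s$ with probability at most $\frac12\|\mu-\mu'\|_1$.

(2) Linear programming duality gives the identity without the constraint $\phi\in[-1,2]^d$. Take an optimal $\phi$ and, for $i=1,\dots,k$ in turn, replace $\phi_i(s_i)$ by
$$\min_{s_{-i}}\Big[\ell(\Phi(s),z)-\sum_{i'\ne i}\phi_{i'}(s_{i'})\Big].$$
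This preserves feasibility and decreases no entry. Afterwards, any two entries of the same $\phi_i$ differ by at most one. Add constants summing to zero to the $\phi_i$, so that $\langle\phi_i,\mu_i\rangle=\mathsf L(\mu,z)/k\in[0,1]$ for each $i$. All entries now lie in $[-1,2]$.

(3) The function $\mathsf L$ is jointly continuous, since it is also $1$-Lipschitz in $c$ for the maximum norm. By Carathéodory's theorem, every pair $(\mathsf L(\mu,p),B(p))$ arises from a $p$ with at most $n+n_e+2$ atoms. The set of these pairs is therefore compact, and so is its convex hull. It contains a pair with first coordinate zero, because each action has zero loss on some outcome.

The value $\Gamma(t)$ is the largest second coordinate among points of this hull with first coordinate at most $t$. Hence the supremum is attained, and $\Gamma$ is concave, non-decreasing and upper semicontinuous. These properties imply continuity. ∎

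### B.2 Proof of Theorem 1

Let $\alpha\ge0$ be a supergradient of $\Gamma$ at $t>0$. For all $\mu$ and $p$,
$$B(p)\le\Gamma(\mathsf L(\mu,p))\le\Gamma(t)+\alpha(\mathsf L(\mu,p)-t).$$
Extend $\ell$ linearly to distributions $q$ over actions. By the minimax theorem,
$$\min_q\sup_z\big[\ell(q,z)-\alpha\mathsf L(\mu,z)\big]=\sup_p\big[B(p)-\alpha\mathsf L(\mu,p)\big].\tag{4}$$
The right side is at most $\Gamma(t)-\alpha t$. Let $\psi_t(\mu)$ be a minimizing $q$. An ensemble takes finitely many values, so $\psi_t\circ u$ is measurable. Taking expectations gives
$$\mathcal E_{\rm def}(\psi_t\circ u)\le\Gamma(t)+\alpha(\mathcal E_{\mathsf L}(u)-t)\le\Gamma(t).$$
The second claim follows from (2) and the monotonicity of $\Gamma$. ∎

### B.3 Proof of Theorem 2

Fix $(x,z)$ and $\phi\in\mathcal V_z$, and let $\gamma=2\sqrt{d/(kT)}$. Projection does not increase the distance to $\phi$, and $\|h^r(x)\|_2^2=k$. Hence
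$$\|\phi^{r+1}-\phi\|_2^2\le\|\phi^r-\phi\|_2^2-2\gamma\langle\phi-\phi^r,h^r(x)\rangle+\gamma^2k .$$
Sum over $r$, use $\|\phi\|_2^2\le4d$, and maximize over $\phi$. Lemma 9(2) gives
$$\mathsf L(u(x),z)\le\frac1T\sum_r\langle\phi^r(x,z),h^r(x)\rangle+2\sqrt{kd/T}.$$
For any ensemble $u'$, the guarantees of the $k$ learners and the fact that $\phi^r\in\mathcal V_z$ give
$$\mathbb E\langle\phi^r,h^r(x)\rangle\le\mathbb E\langle\phi^r,u'(x)\rangle+3k\xi\le\mathcal E_{\mathsf L}(u')+3k\xi .$$
Combining these inequalities proves the theorem. ∎

## Appendix C. Proof of Theorem 3

### C.1 The upper bound

Setting $W=0$ on $\{o=\bot\}$ turns an efficient learner into a $4/(\theta\lambda)$-learner for the task. The prices at any input can be computed from one query to $o$ and the hypotheses already obtained.

Fix $\epsilon'>0$. For a suitable constant $T$ and all large $\lambda$, Theorem 2 gives $\mathcal E_{\mathsf L}(u)\le\mathcal E^*_{\rm def}(\mathcal H)+\epsilon'$. By sampling, find a positive multiple $t$ of $\epsilon'$ with $\mathcal E_{\mathsf L}(u)\le t\le\mathcal E_{\mathsf L}(u)+3\epsilon'$. These steps fail with probability $o(1)$.

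Both $t$ and $u(x)$ range over finite sets that do not depend on $\lambda$. The required values of $\psi_t$ therefore form a constant-size table, which we store to within $\epsilon'$ in total variation. By Theorem 1, the expected loss is at most
$$\Gamma\big(\mathcal E^*_{\rm def}(\mathcal H)+4\epsilon'\big)+\epsilon'+o(1).$$
Part 1 follows from the uniform continuity of $\Gamma$. The rest of this appendix proves part 2.

### C.2 A channel from module outputs to outcomes

By Lemma 9, there is a finite family with
$$\sum_\tau w_\tau\mathsf L(\mu_\tau,p_\tau)\le t+\epsilon/4,\qquad\sum_\tau w_\tau B(p_\tau)\ge\Gamma(t)-\epsilon/4,\tag{5}$$
in which each $p_\tau$ has rational atoms and probabilities, and each entry of $\mu_\tau$ is a positive multiple of $2^{-b}$ for some constant $b$. Choose rational optimal couplings $\pi_{\tau,z}\in\Pi(\mu_\tau)$. Write $\mu_\tau^\otimes$ for the product of the marginals.

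Define a channel $C_\tau$ that maps $s$ to the outcome $z$ with probability
$$\theta_0\,p_\tau(z)\,\pi_{\tau,z}(s)/\mu_\tau^\otimes(s),$$
and to $\bot$ otherwise. Take $\theta_0$ to be a common denominator of the ratios $p_\tau(z)\pi_{\tau,z}(s)/\mu_\tau^\otimes(s)$, divided by a large power of two. The probabilities are then dyadic and sum to at most one.

Let $\bar p_\tau=\theta_0p_\tau+(1-\theta_0)\delta_\bot$. Since $\pi_{\tau,z}$ has marginals $\mu_\tau$, direct summation gives two properties.

- **(P1)** If one coordinate of $s$ is fixed and the others are drawn independently from their marginals, the output has law $\bar p_\tau$.
- **(P2)** If $s\sim\mu_\tau^\otimes$, the output $z$ satisfies $\mathbb E[1_{z\ne\bot}\,\ell(\Phi(s),z)]=\theta_0\mathsf L(\mu_\tau,p_\tau)$.

Fix also a dyadic constant $0<\eta\le\epsilon/4$.

### C.3 Lines without short cycles

Let $\mathbb F$ be the field with $2^{b\lambda^2}$ elements. Let $\mathcal G$ be the group of $2\times2$ matrices over $\mathbb F[X]/(X^{2\lambda+1})$ that are congruent to $I$ modulo $X$. Its elements have polynomial length and can be sampled and multiplied efficiently. Choose distinct $\alpha_1,\dots,\alpha_k\in\mathbb F$ and set
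$$N_i=\begin{pmatrix}1\\ \alpha_i\end{pmatrix}\begin{pmatrix}\alpha_i&1\end{pmatrix},\qquad g_i(v)=I+vXN_i\quad(v\in\mathbb F).$$
In characteristic two, $N_i^2=0$, so $g_i(v)g_i(v')=g_i(v+v')$.

The *line of type $i$* through $x\in\mathcal G$ is $\{xg_i(v):v\in\mathbb F\}$. Let $v(x)$ be the coefficient of $X$ in the upper right entry of $x$. Then $v(xg_i(v'))=v(x)+v'$. Thus $v(\cdot)$ maps each line bijectively onto $\mathbb F$, and $[x]_i=xg_i(v(x))$ is a canonical name for the line.

A *cycle of length $r\ge2$* consists of $r$ distinct points in cyclic order, with consecutive points joined by $r$ distinct lines.

**Lemma 10.** *Fix a set of $q\le\mathrm{poly}(\lambda)$ points, and retain each independently with probability $1-\eta$. The retained points contain a cycle with probability at most $2^{-\Omega(\lambda)}$.*

*Proof.* Call a word $g_{i_1}(v_1)\cdots g_{i_r}(v_r)$ *reduced* if all $v_j\ne0$ and consecutive types differ. For $1\le r\le2\lambda$, its coefficient of $X^r$ is
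$$\prod_{j\le r}v_j\ \prod_{j<r}(\alpha_{i_j}+\alpha_{i_{j+1}})\ \begin{pmatrix}1\\ \alpha_{i_1}\end{pmatrix}\begin{pmatrix}\alpha_{i_r}&1\end{pmatrix}\ne0 .$$
Such a word is therefore not the identity. Distinct lines through a point have distinct types, so a cycle gives a reduced word equal to the identity. Hence every cycle has length greater than $2\lambda$.

Two distinct reduced words of length at most $\lambda$ have distinct values. To see this, cancel their common prefix and multiply the inverse of one by the other. Merge the two middle factors if they have the same type. The result is a non-empty reduced word of length at most $2\lambda$.

A cycle of length $r$ is thus determined by every $\lambda$-th point along it. The given set contains at most $q^{\lceil r/\lambda\rceil}\le q^{2r/\lambda}$ such cycles. The probability that some cycle is retained is at most
$$\sum_{r>2\lambda}\big(q^{2/\lambda}(1-\eta)\big)^r=2^{-\Omega(\lambda)},$$
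because $q^{2/\lambda}\to1$. ∎

### C.4 The modules and the tasks

One-way functions imply pseudorandom functions (Håstad et al., 1999; Goldreich et al., 1986). That is, there is a polynomial-time family $\mathsf F_K$, with $\lambda$-bit keys and any prescribed polynomial input length, such that polynomial-size circuits with query access distinguish $\mathsf F_K$, for a random key, from a random function with only negligible advantage.

Let $\mathcal X_\lambda=[\lambda]\times\mathcal G$, and call the first coordinate the *layer*. Assign to each layer $l$ an index $\tau(l)$, so that each $\tau$ receives a fraction $w_\tau+O(1/\lambda)$ of the layers. Fix maps $\zeta_{\tau,i}:\mathbb F_2^b\to S_i$ that send the uniform distribution to $\mu_{\tau,i}$.

A key is a vector $K=(K_1,\dots,K_\lambda)\in\mathbb F_2^{\lambda^2}$ made of $\lambda$-bit blocks. Let $K_{>l}$ be $K$ with its first $l$ blocks set to zero. Split the bits of $v(x)$ into vectors $v^1(x),\dots,v^b(x)\in\mathbb F_2^{\lambda^2}$. Using $b$ output bits of $\mathsf F$, define
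$$\mathrm{code}_i^K(l,x)=\mathsf F_{K_l}(i,[x]_i)+\big(\langle K_{>l},v^1(x)\rangle,\dots,\langle K_{>l},v^b(x)\rangle\big)\in\mathbb F_2^b .$$
We call the first term the *pad* of the line. The set $\mathcal H_{i,\lambda}$ consists of the functions
$$h_i^{K,\sigma}(l,x)=\zeta_{\tau(l),i}\big(\mathrm{code}_i^K(l,x)+\sigma_l\big),$$
for all keys $K$ and all shifts $\sigma_1,\dots,\sigma_\lambda\in\mathbb F_2^b$.

The task $o_K$ is computed at $(l,x)$ as follows, with $\mathsf F_{K_l}(0,x)$ supplying the random bits.

1. With probability $1-\eta$, retain the point and set $s=h^{K,0}(l,x)$. Otherwise, draw $s\sim\mu^\otimes_{\tau(l)}$.
2. Output the result of applying $C_{\tau(l)}$ to $s$.

### C.5 Each module is efficiently learnable

We use the following theorem (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993). Given queries to $f:\mathbb F_2^D\to[-1,1]$, one can output in time $\mathrm{poly}(D,1/\gamma,\log(1/\delta))$ a list that, with probability $1-\delta$, contains every $w$ with $|\mathbb E_v[f(v)(-1)^{\langle w,v\rangle}]|\ge\gamma$.

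Fix $i$ and a cost function $W$. For $e\in\mathbb F_2^b$, let $W_l(x,e)=W((l,x),\zeta_{\tau(l),i}(e))$, and let $\overline W_l$ be its average over $x$ and $e$. Expand
$$W_l(x,e)=\sum_{\chi\in\mathbb F_2^b}\widehat W_l(x,\chi)(-1)^{\langle\chi,e\rangle}.$$
Each coefficient lies in $[-1,1]$ and can be computed with $2^b$ queries.

Put $\gamma=2^{-b}/\lambda$. The learning algorithm has three steps.

1. For every $l$ and $\chi\ne0$, choose $O(\lambda/\gamma)$ random lines of type $i$. On each line, list the Fourier coefficients of $\widehat W_l(\cdot,\chi)$, viewed as a function of $v(x)$, that have magnitude at least $\gamma/2$.
2. Take as candidate keys the zero vector and each of the $b$ parts of every listed vector.
3. For each candidate, layer and shift, estimate the cost on that layer to within $1/\lambda$. Return the candidate and shifts with the least estimated total cost.

For any key, the cost on layer $l$ averages to $\overline W_l$ over the shifts. Some shift therefore has cost at most $\overline W_l$.

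Let $h_i^{K,\sigma}$ be optimal. If its cost is at least $\overline W_l-1/\lambda$ on every layer, then the zero key with its best shifts is within $1/\lambda$ of optimal. Otherwise, let $l$ be the first layer where this fails. Then some $\chi\ne0$ satisfies
$$\Big|\mathbb E_x\big[\widehat W_l(x,\chi)(-1)^{\langle\chi,\mathrm{code}_i^K(l,x)\rangle}\big]\Big|\ge\gamma .$$
On a line of type $i$, the exponent is a constant plus the inner product of $v(x)$ with $(\chi_1K_{>l},\dots,\chi_bK_{>l})$. The Fourier coefficient at this vector has average magnitude at least $\gamma$ over the lines. Its magnitude is therefore at least $\gamma/2$ on at least a $\gamma/2$ fraction of them. Thus $K_{>l}$ is a candidate with high probability.

The keys $K_{>l}$ and $K$ give the same code on every layer after $l$. With its best shifts, $K_{>l}$ loses nothing on those layers, at most $1/\lambda$ on each earlier layer, and at most $1$ on layer $l$. Its excess cost is at most $2/\lambda$, and estimation adds at most $2/\lambda$. The total failure probability can be made at most $2^{-\lambda}$ in polynomial time.

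### C.6 The tasks are pseudorandom

Let $o_0$ be the random task whose values are independent, with $o_0(l,x)\sim\bar p_{\tau(l)}$.

**Lemma 11.** *For a uniform key $K$, polynomial-size circuits with query access distinguish $o_K$ from $o_0$ with negligible advantage.*

*Proof.* We replace the layers of $o_K$ by those of $o_0$ in increasing order. Once the layers before $l$ have been replaced, the block $K_l$ is used only as the key of $\mathsf F$ on layer $l$. We may therefore replace $\mathsf F_{K_l}$ by a random function at negligible cost. The pads and random bits of layer $l$ are now independent and uniform. Fix $K_{>l}$, the other layers and the distinguisher's randomness.

Consider a fixed set of points of layer $l$, and condition on which are retained. We claim that, if the retained points contain no cycle, the outputs are independent with law $\bar p_{\tau(l)}$.

For points that are not retained, this follows from (P1). The incidence graph between the retained points and their lines is a forest. Root each component at a point, and order the points by depth. Each point then shares at most one of its $k$ lines with earlier points. Its other pads are fresh, so the corresponding coordinates of $s$ are independent draws from their marginals. This remains true conditionally on the shared pad and all earlier outputs. The claim follows from (P1).

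Now fix a possible sequence of queries and answers on layer $l$. It occurs exactly when the task takes the stated values at the stated points. By the claim and Lemma 10, its probability is at least $1-2^{-\Omega(\lambda)}$ times its probability under $o_0$. The two transcript distributions are thus within $2^{-\Omega(\lambda)}$ in total variation, even for adaptive queries. Summing over the $\lambda$ layers proves the lemma. ∎

### C.7 Completion of the proof

We first bound the best-in-class loss. Fix a layer and draw $\lambda^3$ uniform points from it. Since $|\mathcal G|=|\mathbb F|^{8\lambda}$, the probability that two of them share a line is negligible. If none do and $\mathsf F_{K_l}$ is replaced by a random function, then the pairs $(h^{K,0},o_K)$ at these points are i.i.d. By (P1) and (P2),
$$\Pr(o_K\ne\bot)=\theta_0,\qquad\mathbb E\big[1_{o_K\ne\bot}\,\ell(\Phi(h^{K,0}),o_K)\big]\le\theta_0\big(\mathsf L(\mu_{\tau(l)},p_{\tau(l)})+\eta\big).$$

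By Hoeffding's inequality, both sample averages are within $1/\lambda$ of their means, except with negligible probability. This event can be tested efficiently, so the same holds with $\mathsf F_{K_l}$ restored. A second application of Hoeffding's inequality, for fixed $K$, places the sample averages within $1/\lambda$ of the averages over the whole layer.

Take a union bound over the layers and use (5). With probability $1-o(1)$ over $K$, the task has density $\theta_0+o(1)$ and
$$\mathcal E^*_{\rm def}(\mathcal H)\le t+\epsilon/2+o(1).\tag{6}$$

Next, consider the following test. Run the learner to obtain $g$, draw a uniform input, and query its outcome $z$. Reject if $z=\bot$, and otherwise accept with probability equal to the loss of $g$ on that example.

Under $o_0$, the test input has not been queried before, except with negligible probability. Given that input, its outcome is then independent of the action. By (5), the test accepts with probability at least $\theta_0(\Gamma(t)-\epsilon/4)-o(1)$. Under $o_K$, it accepts with probability $\theta_0\,\mathbb E[\mathcal E_{\rm def}(g)]+o(1)$, where the expectation includes $K$. Lemma 11 gives
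$$\mathbb E[\mathcal E_{\rm def}(g)]\ge\Gamma(t)-\epsilon/4-o(1).$$
For all large $\lambda$, some key therefore satisfies (6), has density at least $\theta:=\theta_0/2$, and gives expected loss at least $\Gamma(t)-\epsilon$. ∎

## Appendix D. Proofs of Theorem 4 and Proposition 5

### D.1 Proof of Theorem 4

Take a family attaining (3), with optimal couplings $\pi_{\tau,z}$. Let $\mathcal X=[M]$, and assign indices $\tau(x)$ in proportions $w_\tau+O(1/M)$. Draw outcomes $z(x)\sim p_{\tau(x)}$ independently, and let $\mathcal D$ be uniform on the pairs $(x,z(x))$. Let $\nu_i$ be the law of a function whose values are independent with laws $\mu_{\tau(x),i}$.

We compare two distributions of the players' lists.

- Under $P_0$, player $i$ receives $N$ functions $h_{i,1},\dots,h_{i,N}\sim\nu_i$. All functions are independent of each other and of the outcomes.
- Under $P_1$, we also choose independent uniform indices $J_i\in[N]$. For each $x$, we redraw $(h_{i,J_i}(x))_{i\le k}$ from $\pi_{\tau(x),z(x)}$.

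Call the redrawn functions $f_i$. Conditionally on the outcomes, each $f_i$ still has law $\nu_i$.

Fix the outcomes, the sample, the test input and the protocol's randomness. The lists that produce a given transcript $\omega$ form a product set $R_1\times\dots\times R_k$. Suppose that $P_0(\omega)>0$. Let $\rho_{i,j}$ be the density, relative to $\nu_i$, of $h_{i,j}$ under $P_0$ conditioned on $R_i$. By Bayes' rule and the inequality $\prod_i a_i\ge1-\sum_i(1-a_i)_+$ for $a_i\ge0$,
$$\frac{P_1(\omega)}{P_0(\omega)}=\mathbb E\prod_i\rho_{i,J_i}(f_i)\ge1-\frac1N\sum_{i,j}\mathbb E_{\nu_i}(1-\rho_{i,j})_+ .$$

Each term in the last sum is a total variation distance. Since $P_0$ is a product measure, the corresponding relative entropies sum to at most $\log(1/P_0(\omega))$. Pinsker's inequality and the Cauchy–Schwarz inequality give
$$1-\frac{P_1(\omega)}{P_0(\omega)}\le\sqrt{\frac{k\log(1/P_0(\omega))}{2N}} .$$
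There are at most $2^C$ transcripts. Averaging under $P_0$ and applying Jensen's inequality bounds the total variation distance between the transcript distributions by $\sqrt{kC/N}$.

The test input lies outside the sample with probability at least $1-m/M$. Given such an input, its outcome is independent of the action under $P_0$. The expected loss under $P_1$ is therefore at least $\Gamma(t)-o(1)-\sqrt{kC/N}$ as $M\to\infty$.

Under $P_1$, the loss of $(f_1,\dots,f_k)$ is an average of $M$ independent bounded variables with mean at most $t+o(1)$. It is at most $t+\epsilon$ with probability $1-o(1)$. For large $M$, averaging yields a fixed instance with both properties. ∎

### D.2 Proof of Proposition 5

If $\Phi$ depends on at most one module, its action is independent of $z$ under every blind law. Hence $\mathsf L(\mu,p)\ge B(p)$ and $\Gamma(t)\le t$.

Conversely, suppose that $\Gamma(t)\le t$ for all $t$, and fix $\mu$. Identity (4) with $\alpha=1$ gives a distribution $q$ over actions with $\ell(q,z)\le\mathsf L(\mu,z)$ for all $z$. Let $q'$ be the law of $\Phi(s)$ under any coupling in $\Pi(\mu)$. Then $\ell(q,z)\le\ell(q',z)$ for all $z$. We apply this to three kinds of outcome.

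- Outcomes with all costs equal to one give $q_y\ge q_y'$ for every label $y$.
- Outcomes with all costs zero give $\sum_{y'\ne y}q_{y'}\le\sum_{y'\ne y}q'_{y'}$, where the sums are over labels. Since $n\ge2$, $q$ and $q'$ agree on every label.
- Outcomes with $c_j=0$ and all other costs one then give $q_{n+j}\ge q'_{n+j}$.

Thus $q=q'$, so the law of the action depends only on the marginals.

Fix a point $s^0$. For any $s$, let $s^{(i)}$ be $s^0$ with coordinate $i$ replaced by $s_i$. The uniform mixture of $s^{(1)},\dots,s^{(k)}$ has the same marginals as the uniform mixture of $s$ and $k-1$ copies of $s^0$. Hence, for every action $a$,
$$1_{\Phi(s)=a}=\sum_i1_{\Phi(s^{(i)})=a}-(k-1)1_{\Phi(s^0)=a}.$$
The $i$-th summand depends only on $s_i$, and the left side takes values in $\{0,1\}$. So at most one summand is non-constant, and each set $\Phi^{-1}(a)$ is defined by a single coordinate. Non-empty sets defined by different coordinates intersect, whereas these sets are disjoint. They are therefore all defined by the same coordinate. ∎

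## Appendix E. Proofs of Theorems 6 and 7

For a blind law with outcome distribution $p$, write $\varepsilon=\mathbb E[\ell(\Phi(s),z)]$ and $\beta=B(p)$. Every blind law gives $\Gamma(\varepsilon)\ge\beta$. Conversely, if $f$ is concave and non-decreasing and $\beta\le f(\varepsilon)$ for all blind laws, then $\Gamma\le f$. In proving upper bounds we may assume $\beta>0$. By the definition of $B$,
$$\Pr(y\ne y')\ge\beta\ \text{ for every label }y',\qquad\bar c_j:=\mathbb E[c_j]\ge\beta\ \text{ for every expert }j.$$

For lower bounds with $1\le r\le n_e$, let $p^r$ be uniform on the following outcomes $z_0,\dots,z_r$.

- In $z_0$, the label is $2$ and the first $r$ experts have cost zero.
- In $z_j$, for $j\ge1$, the label is $1$, expert $j$ has cost one, and the other experts among the first $r$ have cost zero.

Experts after the first $r$ always have cost one. Then $B(p^r)=1/(r+1)$.

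### E.1 Upper bound in Theorem 6

Let $\hat y$ and $U$ be the top label and top score of the first module. Let $J$ and $V$ be the top expert and top score of the second. The system defers exactly when $V>U$. Put
$$F_l(y')=\Pr(\hat y=y',\,U\ge l),\qquad M_l=\max_{y'}F_l(y'),\qquad R_l=\Pr(V\ge l).$$
By blindness, conditioning on $z$ does not change these probabilities.

The system predicts a wrong label whenever $\hat y\ne y$, $U\ge l$ and $V\le l$. Given an outcome with label $y$, its expected loss is thus at least
$$e_y=\max_{l\in[\Lambda]}\Big(\sum_{y'\ne y}F_l(y')-R_{l+1}\Big)_+ .$$
Let $y_1,y_2$ be labels with the two smallest values of $e_y$. Since $\Pr(y\ne y_1)\ge\beta$, we have $e_{y_1}\le e_{y_2}\le\varepsilon/\beta$. Put $A_l=R_l+\varepsilon/\beta$. Every label differs from $y_1$ or from $y_2$, so
$$M_l\le A_{l+1},\qquad1=\sum_{y'}F_1(y')\le2A_2.\tag{7}$$

Next, for every $(s,z)$,
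$$c_J1_{V\ge l}\le\ell(\Phi(s),z)+c_J1_{\hat y=y,\ U\ge l}.\tag{8}$$
Indeed, if $V\ge l$, the system defers at cost $c_J$, predicts wrongly, or predicts correctly with $U\ge l$. Taking expectations gives $\beta R_l\le\varepsilon+M_l$.

Multiplying (8) by $1_{J=j}$ before taking expectations gives instead
$$\bar c_j\Pr(J=j,\,V\ge l)\le\mathbb E[\ell(\Phi(s),z)1_{J=j}]+\bar c_jM_l .$$
Dividing by $\bar c_j\ge\beta$ and summing over $j$ yields $R_l\le\varepsilon/\beta+n_eM_l$.

Let $\nu=\min\{n_e,1/\beta\}$. The two bounds on $R_l$, together with (7), imply $A_l\le\nu A_{l+1}+2\varepsilon/\beta$. Iterating from $A_{\Lambda+1}=\varepsilon/\beta$ and using $2A_2\ge1$, we obtain
$$\beta\le4\varepsilon\,(1+\nu+\dots+\nu^{\Lambda-1}).$$
Since $\nu\le n_e$, this gives $\beta\le4G\varepsilon$. Since $1\le\nu\le1/\beta$, it also gives $\beta^\Lambda\le4\Lambda\varepsilon\le4^\Lambda\varepsilon$. Both bounds on $\beta$ are concave and non-decreasing in $\varepsilon$, so they hold for $\Gamma$.

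### E.2 Lower bound in Theorem 6

Fix $r\le n_e$ and let $\delta=1/(1+r+\dots+r^{\Lambda-1})$. The first module outputs $(U,1,\dots,1)$, where
$$\Pr(U=l)=\delta r^{\Lambda-l}\qquad(l\in[\Lambda]).$$
For each $j\le r$ and $2\le l\le\Lambda$, with probability $\delta r^{\Lambda-l}$ the second module gives expert $j$ score $l$ and all other experts score $1$. With the remaining probability, which is $\delta$, all its scores are $1$.

We couple these marginals separately for each outcome of $p^r$.

- On $z_0$, use $\Pr(V=l+1)=\Pr(U=l)$ to set $V=U+1$ whenever $U<\Lambda$. The system then defers at no cost, except when $U=\Lambda$. Its loss is $\delta$.
- On $z_j$, for each $l\ge2$, match the event that expert $j$ has score $l$ with the equally likely event $U=l$. Expert $j$ is never selected, and the loss is zero.

Thus $\Gamma(t_r)\ge1/(r+1)$, where
$$t_r=\frac1{(r+1)(1+r+\dots+r^{\Lambda-1})}\le r^{-\Lambda}.$$
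Taking $r=2$ gives the last claim of the theorem.

For $t\le t_{n_e}$, concavity gives $\Gamma(t)\ge Gt$. For larger $t\le1$, let $r$ be the least index with $t_r\le t$. If $r=1$, then $\Gamma(t)\ge1/2$. Otherwise $t<t_{r-1}$, and
$$t^{1/\Lambda}\le\frac1{r-1}\le\frac3{r+1}\le3\Gamma(t).\qquad∎$$

### E.3 Proof of Theorem 7

In the first and third cases, let $y_1$ be the predictor's most likely output. Under a blind law, the predictor is wrong with probability at least $1/2$ given any outcome with $y\ne y_1$.

**Predictor and router.** Suppose that the router defers with probability $\rho$. Its output is independent of $z$, so deferrals contribute at least $\rho\beta$ to the loss. Wrong predictions contribute at least $\beta(1/2-\rho)_+$. Hence $\varepsilon\ge\beta/2$.

For equality, let $y$ and the prediction be uniform on $\{1,2\}$, and let $c_1$ be a uniform bit, all independent. Set the other costs to one. Defer to expert $1$ exactly when the prediction is wrong. This law is blind, with $\beta=1/2$ and $\varepsilon=1/4$.

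**Selective predictor and allocator.** Suppose that the predictor gives a label with probability $\rho$, and the allocator names expert $j$ with probability $q_j$. Given any outcome, expert $j$ is used with probability at least $(q_j-\rho)_+$. Therefore
$$\varepsilon\ge\beta\Big(\rho+\sum_j(q_j-\rho)_+\Big)\ge\beta\big(\rho+(1-n_e\rho)_+\big)\ge\beta/n_e .$$

For equality, use $p^{n_e}$ and an independent uniform allocator $J$. On $z_j$, for $j\ge1$, the predictor outputs label $1$ if $J=j$ and passes otherwise. On $z_0$, it outputs label $1$ if $J=1$ and passes otherwise. This law is blind and has $\varepsilon=\beta/n_e$.

**One gate per expert.** Let gate $j$ fire with probability $\rho_j$, and put $Q_j=\rho_1+\dots+\rho_j$, with $Q_0=0$. Given any outcome, expert $j$ is used with probability at least $m_j=(\rho_j-Q_{j-1})_+$. If $y\ne y_1$, a wrong label is predicted with probability at least $m_0=(1/2-Q_{n_e})_+$. Thus $\varepsilon\ge\beta\sum_{j\ge0}m_j$. Since $Q_j\le2Q_{j-1}+m_j$,
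$$\tfrac12\le Q_{n_e}+m_0\le2^{n_e-1}\sum_{j\ge0}m_j .$$
Hence $\beta\le2^{n_e}\varepsilon$.

For the lower bound, use $p^{n_e}$ and the constant prediction $1$. Partition $[0,1]$ into intervals with $|I_1|=2^{1-n_e}$ and $|I_j|=|I_1|+\dots+|I_{j-1}|$ for $j\ge2$. Draw an independent uniform point of $[0,1]$. Gate $j$ fires when this point lies in $I_j$, with one exception: on $z_j$, for $j\ge2$, it fires on $I_1\cup\dots\cup I_{j-1}$ instead. This law is blind. A loss occurs only on $z_1$ and $I_1$, so $\varepsilon=2^{1-n_e}\beta$.

**Predictor, rejector and allocator.** Let the label $y\in\{1,2\}$, an index $j^*\in\{1,2\}$ and the rejector's bit be independent and uniform. Expert $j^*$ has cost zero, and all others have cost one.

If the bit is $0$, the predictor outputs $y$ and the allocator outputs $3-j^*$. If the bit is $1$, they output $3-y$ and $j^*$. Given the outcome, each module's output is uniform on two values, so the law is blind. It has $\varepsilon=0$ and $\beta=1/2$. ∎

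## Appendix F. Proof of Theorem 8

Maurer (2016) proves that, for functions $f_r$ that are $L$-Lipschitz in the Euclidean norm,
$$\mathbb E\sup_u\sum_r\sigma_rf_r(u(x_r))\le\sqrt2\,L\ \mathbb E\sup_u\sum_{r,j}\sigma_{r,j}u_j(x_r),$$
where $u_j$ denotes the $j$-th coordinate. By Lemma 9(1), this applies to $f_r=\mathsf L(\cdot,z_r)$ with $L=\sqrt d/2$.

A linear functional has the same supremum over $\overline{\mathcal H}$ as over $\mathcal H$, and this supremum splits over the modules. The Rademacher complexity of the surrogate loss class is therefore at most $\sqrt{d/2}\sum_i\mathfrak R_m(\mathcal H_i)$.

For a $[0,1]$-valued class, with probability at least $1-\delta$, all empirical and expected values differ by at most twice its Rademacher complexity plus $\sqrt{\log(2/\delta)/(2m)}$ (Mohri et al., 2018). Here this deviation is at most $\Delta_m$. On that event, Theorem 2 and (2) give
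$$\mathcal E_{\mathsf L}(u)\le\hat t\le\mathcal E^*_{\rm def}(\mathcal H)+2\Delta_m+3k\xi+2\sqrt{kd/T}.$$
The result follows from Theorem 1 and the monotonicity of $\Gamma$. ∎
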